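# Max k-Cut with Subgraph Guarantee: A Short Proof and a Sharper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a graph with nonnegative edge weights, and let $H$ be a given subgraph of maximum degree at most $k-1$. Kann, Lagergren and Panconesi showed how to $k$-color $G$ so that $H$ is properly colored and at most a fraction $2\mathcal H(k)/k$ of the weight outside $H$ is monochromatic, where $\mathcal H(k)$ is the harmonic number. We prove their theorem with a single deterministic greedy pass, whose analysis is one inequality. The running time improves from $O(k^5|E|+k|V|)$ to $O(k(|V|+|E|))$. A separate short argument shows that the fraction $2/(k+1)$ is always attainable, which is best possible for odd $k$.

## 1 Introduction

When $k$ frequencies are shared among the transmitters of a cellular network, some interference can be tolerated and some cannot. Kann, Lagergren and Panconesi [4] model this by a weighted graph $G$ and a subgraph $H$. The task is to find a $k$-coloring in which no edge of $H$ is monochromatic and only a small fraction of the weight of $G\setminus H$ is.

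Their main result [4, Section 3.1] takes $H$ to be a maximum $(k-1)$-matching, that is, a heaviest subgraph of maximum degree at most $k-1$. Given $H$, it achieves the fraction $2\mathcal H(k)/k$ in deterministic time $O(k^5|E|+k|V|)$. The proof colors the square of $H$, permutes the color classes at random to obtain a schedule, and makes random color choices along that schedule. It then studies the positions of both endpoints of an edge within their neighborhoods. Finally, both random stages are derandomized by the method of conditional probabilities, with the details left to the reader.

We consider the following settings. In each, $H$ is part of the input and need not have maximum weight.

- $H$ has maximum degree at most $k-1$. A greedy pass achieves the fraction $2\mathcal H(k)/k$ in deterministic time $O(k(|V|+|E|))$. **This is the main theorem of [4], with a better running time, and Section 3.1 contains the whole proof.** It needs no auxiliary coloring, no probability and no outside result.
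- For the same graphs $H$, some coloring achieves $2/(k+1)$. For $0<\varepsilon\le1$, local search achieves $2/(k+1)+\varepsilon$ in deterministic time $O(|V|+k^2|E|/\varepsilon)$. This is proved independently in Section 3.2.
- $H$ is $d$-inductive with $d<k$. The coloring step of the greedy pass recovers the fraction $1/(k-d)$ of [4] in deterministic time $O(|E|+k|V|)$ (Section 4).

The separate result of [4] on $(\log k-1)$-matchings is not treated here.

How does this relate to earlier work? The schedule of [4] can be replaced by a uniformly random vertex order, as in the coloring arguments of Assadi and Yazdanyar [2] and McGregor [5]. This gives the shortest route we know from existing methods, but it still leaves a random order to derandomize. Our potential is a pessimistic estimator for that order, in the sense of Raghavan [6]. What we add is that one identity reduces the whole derandomization to comparing a vertex with its neighbors. Rules of this kind are used for weighted independent sets by Sakai, Togasaki and Yamazaki [7].

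The existence of a coloring with fraction $O(1/k)$, with an unspecified constant, follows from the much more involved spread distributions of Ashvinkumar and Kenney [1]. The idea in Section 3.2 of counting and taking colors held by at most one neighbor comes from the dynamic coloring algorithm of Bhattacharya, Chakrabarty, Henzinger and Nanongkai [3]. Accepting only sizable improvements is a standard device in local search. We know of no earlier source for the bound $2/(k+1)$.

*Comment:* running times count arithmetic operations and comparisons at unit cost.

## 2 Preliminaries

Graphs are simple, weights are nonnegative, and $k\ge2$. We regard $H$ as a spanning subgraph of $G$. Its edges are *hard*, and the other edges of $G$ are *soft*. Degrees in $G$ and $H$ are written $\deg(v)$ and $\deg_H(v)$, and $\Delta(H)$ is the maximum degree of $H$.

Let $W$ be the total weight of the soft edges, and $W(v)$ the weight of those at $v$. Thus $\sum_v W(v)=2W$.

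A coloring, possibly partial, is *legal* if no hard edge is monochromatic. Its *cost* is the weight of the monochromatic soft edges. A color is *free* at $v$ if no hard neighbor of $v$ has it. We write $w(v,j)$ for the weight of the soft edges from $v$ to vertices of color $j$, so that $\sum_j w(v,j)\le W(v)$.

Our bounds have the form "cost at most $\alpha W$". Unit weights give the same bounds for the number of edges.

## 3 Subgraphs of bounded degree

### 3.1 The harmonic bound in one pass

**Theorem 1.** *If $\Delta(H)\le k-1$, a legal $k$-coloring of cost at most $\frac{2\mathcal H(k)}{k}W$ can be found in deterministic time $O(k(|V|+|E|))$.*

For $a\ge1$ let $h(a)=\mathcal H(a)/a$, the mean of $1,\frac12,\dots,\frac1a$. Put $h(0)=1$ and $q(a)=h(a-1)-h(a)\ge0$. The relation $a\,h(a)=(a-1)h(a-1)+1/a$ can be written as

$$h(a)=\frac1a+(a-1)\,q(a).\tag{1}$$

For an uncolored vertex $v$, let $a(v)$ be $k$ minus the number of its colored hard neighbors. Then $v$ has at least $a(v)\ge1$ free colors and at most $a(v)-1$ uncolored hard neighbors. The *priority* of $v$ is $p(v)=W(v)\,q(a(v))$.

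**Algorithm A.** Repeat until all vertices are colored:

1. Choose an uncolored vertex $v$ whose priority is at least that of each uncolored hard neighbor. An uncolored vertex of highest priority always qualifies.
2. Give $v$ a free color $j$ that minimizes $w(v,j)$.

**Lemma 2.** *Algorithm A returns a legal coloring of cost at most $2h(k)W$.*

*Proof.* The coloring is legal because only free colors are used. Let

$$\Phi=\text{cost}+\sum_{u\text{ uncolored}}W(u)\,h(a(u)).$$

Initially $\Phi=2h(k)W$, and at the end $\Phi$ is the cost. Consider the step that colors $v$, and put $a=a(v)$. The cost rises by at most $W(v)/a$, since $v$ takes the cheapest of at least $a$ colors. The term $W(v)h(a)$ leaves the sum. For each of the at most $a-1$ uncolored hard neighbors $u$, the number $a(u)$ drops by one, so the term of $u$ rises by $p(u)\le p(v)$. By (1), the change in $\Phi$ is at most

$$W(v)\Big(\frac1a-h(a)+(a-1)\,q(a)\Big)=0.\qquad\square$$

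It remains to bound the running time. Step 2 takes time $O(k+\deg(v))$. For step 1, store at each uncolored vertex the number of uncolored hard neighbors of strictly higher priority, and keep the vertices with count zero in a doubly linked list. When a vertex $u$ changes priority or is colored, the counts and the list are repaired in time $O(1+\deg_H(u))$. This happens at most $k$ times for each $u$. The total time is $O(k(|V|+|E|))$, and Theorem 1 is proved.

*Remark.* The edge-by-edge probability bound of [4, Lemma 3] comes from the random process behind $\Phi$. Take the vertices in uniformly random order and give each a uniformly random free color. When $v$ is reached, $a(v)$ is uniform on $\{k-\deg_H(v),\dots,k\}$, so $\mathbb E[1/a(v)]\le h(k)$. A soft edge $uv$ is monochromatic only if its later endpoint picks the color of the earlier one. This has probability at most $\mathbb E[1/a(u)]+\mathbb E[1/a(v)]\le2h(k)$.

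### 3.2 The fraction 2/(k+1)

The harmonic factor disappears if vertices may be recolored, at most two at a time.

**Theorem 3.** *If $\Delta(H)\le k-1$, there is a legal $k$-coloring of cost at most $\frac2{k+1}W$. For $0<\varepsilon\le1$, one of cost at most $\big(\frac2{k+1}+\varepsilon\big)W$ can be found in deterministic time $O(|V|+k^2|E|/\varepsilon)$.*

Taking $\varepsilon=1/k^2$ gives the fraction $2/k$ in time $O(|V|+k^4|E|)$, which is still within the time bound of [4].

**Definition 4.** A *move* turns a legal coloring $c$ into a legal coloring in one of two ways. Either it assigns a free color to one vertex (possibly its present color), or it recolors both ends of a hard edge, with at least one end taking the former color of the other. Given $\delta\ge0$, put

$$g(v,j)=w(v,j)-w(v,c(v))+\delta\deg(v).$$

A move is *profitable* if its assignments $v\mapsto j$ have negative total $g(v,j)$.

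No soft edge joins two vertices of one move. Hence a move is profitable exactly when it lowers the cost by more than $\delta$ times the degree sum of its vertices.

**Algorithm B.**

1. Find a legal coloring greedily. If $W=0$, stop. Otherwise set $\delta=\varepsilon W/(2|E|)$.
2. While there is a profitable move, make one.

**Lemma 5.** *A legal coloring $c$ with no profitable move has cost $M\le\frac2{k+1}W+2\delta|E|$.*

*Proof.* Let $n(v,j)$ be the number of hard neighbors of $v$ with color $j$. Give $v$ two *tokens* $(v,j)$ for each free color $j$, and one token $(v,j)$ for each color with $n(v,j)=1$. Call tokens of the first kind free. The number $t(v)$ of tokens at $v$ satisfies

$$2k\ \ge\ t(v)\ \ge\ \sum_j\big(2-n(v,j)\big)\ =\ 2k-\deg_H(v)\ \ge\ k+1.$$

We partition all the tokens into moves.

Each vertex $v$ sets aside its two tokens of color $c(v)$. At least $k-1$ remain, so $v$ can place one on each of its hard edges. It places $(v,c(u))$ on the edge $vu$ whenever $n(v,c(u))=1$, and it places free tokens on its other hard edges. All tokens that are not free have now been placed.

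Suppose a hard edge $uv$ carries a token that is not free, say $(u,c(v))$, and let $(v,j)$ be its other token. These two tokens form a move. Indeed, $j\ne c(v)$, the only hard neighbor of $u$ with color $c(v)$ is $v$, and no hard neighbor of $v$ other than $u$ has color $j$. Every token outside these pairs is free, and so is a move by itself.

None of these moves is profitable, so the sum of $g$ over all tokens is nonnegative. Each pair $(v,j)$ occurs at most twice, and $\sum_v w(v,c(v))=2M$. Therefore

$$2(k+1)M\ \le\ \sum_v t(v)\,w(v,c(v))\ \le\ \sum_v\big(2W(v)+2k\delta\deg(v)\big)\ =\ 4W+4k\delta|E|.$$

Dividing by $2(k+1)$ gives the claim. $\square$

Applied with $\delta=0$ to a legal coloring of minimum cost, Lemma 5 proves the first assertion of Theorem 3. It also gives the stated cost for Algorithm B.

For the running time, color the isolated vertices and discard them. The cost starts at no more than $W$, so the degree sums of all moves made add up to at most $W/\delta=2|E|/\varepsilon$. Maintain the tables $w(v,\cdot)$ and $n(v,\cdot)$. Whether a candidate move is legal and profitable can be read in constant time from the colors and tables of its own vertices.

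Keep a queue that initially holds every vertex. Repeatedly remove a vertex and test the $O(k^2)$ candidate moves involving it. If one is profitable, make it, update the tables, and insert the recolored vertices and their neighbors in $G$. Every profitable move then always involves a queued vertex, so we may stop when the queue is empty. There are $O(|E|/\varepsilon)$ insertions and table updates, for a total time of $O(|V|+k^2|E|/\varepsilon)$. This proves Theorem 3.

**Lemma 6.** *Even when $H$ is a maximum $(k-1)$-matching, no fraction below $2/(k+1)$ can be guaranteed for odd $k$, and none below $2/(k+2)$ for even $k$.*

*Proof.* Let $G=K_{k+1}$ with unit weights. Make soft a smallest set of edges covering all vertices. There are $\lceil(k+1)/2\rceil$ such edges, and the remaining edges form a maximum $(k-1)$-matching. In any legal $k$-coloring two vertices share a color, and the edge between them is soft. $\square$

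## 4 Inductive graphs

For completeness we give the deterministic form of the argument in [4, Section 4]. The graph $H$ is *$d$-inductive* if its vertices can be ordered so that each has at most $d$ earlier hard neighbors. Such an order is found in linear time by repeatedly deleting a vertex of degree at most $d$ from $H$ and reversing the order of deletion.

**Lemma 7.** *If $H$ is $d$-inductive and $d<k$, a legal $k$-coloring of cost at most $W/(k-d)$ can be found in deterministic time $O(|E|+k|V|)$.*

*Proof.* Apply step 2 of Algorithm A along the order. Each vertex has at least $k-d$ free colors, so it pays at most a fraction $1/(k-d)$ of its soft weight to earlier vertices. These weights sum to $W$. $\square$

If $\Delta(H)\le k/2$, this gives the fraction $2/k$. If $H$ is a union of $t$ forests with $1\le t\le k/2$, every nonempty subgraph of $H$ has average degree below $2t$. Then $H$ is $(2t-1)$-inductive, and the fraction is $1/(k-2t+1)$.
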